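# The Optimal Error Exponent for Selecting the Alternative with the Smallest Tail Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to spend $T$ simulation samples to find which of $k$ heavy-tailed alternatives has the smallest extreme risk. Ahn and Kim (2025) use $T^\delta$ tail observations and derive a probability of false selection of about $\exp(-T^\delta\mathcal G^*)$ for the best static allocation, which depends on the unknown tail indices. We give a data-driven two-stage policy that uses no more tail observations and replaces $\mathcal G^*$ by the Chernoff information $\mathcal C$ between the two smallest indices. For $k\ge3$, $\mathcal C$ exceeds $\mathcal G^*$ at every instance, by a factor of up to $k-1$. The exponent is optimal: any policy that beats it errs with probability tending to one on instances that are asymptotically Pareto over the same tail region. We also find the optimal rates for value-at-risk and tail probabilities at polynomial rarity levels, for tied indices, and for lognormal and Weibull tails.

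## 1. Introduction

A decision maker can simulate $k$ systems with losses $L_1,\dots,L_k$ whose laws are unknown. With $T$ samples in total, the goal is to find
$$b_\nu\in\arg\min_i\mathcal R_\nu(L_i).$$
Here $\mathcal R_\nu$ is a tail probability, an expected excess loss, a value-at-risk (VaR) or a conditional value-at-risk, and the rarity parameter $\nu$ is large. For regularly varying losses, all four measures eventually prefer the alternative with the smallest tail index, provided it is unique (Ahn and Kim 2025, Theorem 1).

Ahn and Kim estimate the indices from the top fraction $p=T^{\delta-1}$ of each sample, where $1/2<\delta<1$. Their Theorem 3 states that the probability of false selection (PFS) under a static allocation $\boldsymbol\alpha$ is $\exp\{-T^\delta(\mathcal G(\boldsymbol\alpha)+o(1))\}$. Their Theorem 4 states that the sampling ratios of their TIRO policy converge to the maximizer of $\mathcal G$. These results leave open whether an implementable policy attains $\mathcal G^*=\max\mathcal G$, and whether $\mathcal G^*$ is the limit. Our contributions are the following.

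**A larger exponent from as many tail observations.** Assuming only regular variation, we attain an explicit exponent $\mathcal C$ that does not depend on $k$ (Theorem 1). It equals $\mathcal G^*$ for $k=2$ and is strictly larger for $k\ge3$. Any tail fraction with $p\to0$ and $Tp\to\infty$ is allowed.

**A converse for all policies.** Looking less far into the tail always gives a faster asymptotic rate, so rates must be compared at a common $p$. We call a policy *reliable* if it selects correctly whenever the top fraction $p$ of each law is close to Pareto. Our policy is reliable, as are the static rules of Ahn and Kim. No reliable policy beats $\mathcal C$ at any instance (Theorem 2).

**Finite rarity levels and ties.** When $\nu$ is a power of $T$, the optimal exponent is strictly larger than $\mathcal C$, even for $k=2$. When the smallest index is tied, $\mathcal G$ vanishes. We show that the optimal speed is then $T^\delta/\log^2T$ and find its exact constant (Theorem 3).

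**Lighter tails.** The exponent $\mathcal C$ remains attainable and optimal for lognormal and Weibull losses (Theorem 4). Ahn and Kim list light tails as an open direction.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 contains the main results, Section 5 extends them, and Section 6 concludes. The appendices give the proofs.

## 2. Related Literature

Rate-optimal static allocation goes back to Glynn and Juneja (2004), and Ahn and Kim (2025), the work closest to ours, carry it over to tail indices. In mean-based selection, tracking that allocation need not deliver its exponent (Wu and Zhou 2018, Li and Wan 2026). In one-parameter exponential families with $k\ge3$, no policy matches the static oracle at all instances (Goldberger 2026, extending Degenne 2023). The preprint arXiv:2612.46213 studies what fraction of the two-alternative exponent can be guaranteed with or without an external prediction. In the tail problem, we obtain the whole two-alternative exponent at every fixed instance.

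Cheng (1992) proved large deviations for the estimator of Hill (1975). Gösgens, van Parys and Zwart (2026) extend this result and add moderate deviations. Their Lemma 7 shows that an estimator based on the location of one order statistic has a decay rate of larger order than Hill's. Our pilot estimate rests on this phenomenon, and we use the same exponential coupling. They consider estimation from one sample, without allocation or selection. Section 5 also uses the extrapolation of Weissman (1978) and a two-point slope estimate in the style of de Haan and Resnick (1980).

Learning which hypothesis is plausible and then running the most informative experiment is an idea of Chernoff (1959). Bergh, Datta and Salzmann (2023) show that it can raise the Stein exponent for composite hypotheses. Our second stage applies this idea. Our lower bounds use standard changes of measure (see Kaufmann, Cappé and Garivier 2016).

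## 3. Preliminaries

The number $k\ge2$ is fixed, limits are taken as $T\to\infty$, and dependence on $T$ is often suppressed. An *instance* $F=(F_1,\dots,F_k)$ consists of laws on $(0,\infty)$. For each $T$, a *policy* draws at most $T$ independent samples, adaptively and possibly with randomization, and returns an index $\hat b$. We write $\mathrm{PFS}(F)$ for the probability that $\hat b$ is not optimal. Define
$$V_i(u)=\log\inf\{x:F_i(x)\ge1-e^{-u}\},\qquad u>0.$$
Then $\log L_i$ has the law of $V_i(E)$, where $E$ is standard exponential.

**Assumption 1.** For each $i$ there is $\beta_i>0$ such that $\mathsf P(L_i>tx)/\mathsf P(L_i>t)\to x^{-1/\beta_i}$ as $t\to\infty$, for all $x>0$.

No density is required. For the analysis, we label the alternatives so that $\beta_1\le\dots\le\beta_k$. By Lemma 2, there is a nonincreasing function $\omega$ tending to zero with
$$|V_i(u+t)-V_i(u)-\beta_it|\le\omega(u)(1+t),\qquad u\ge1,\ t\ge0.\tag{1}$$
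In particular, $V_i(u)/u\to\beta_i$.

Fix a tail fraction $p=p_T$ and put
$$m=Tp,\qquad s=\log(1/p).$$
We assume only that $m\to\infty$ and $s\to\infty$. Ahn and Kim take $m=T^\delta$. Let $\phi(x)=x-1-\log x$, and let $D(\theta\|\beta)=\phi(\theta/\beta)$ be the Kullback–Leibler divergence between exponential laws with means $\theta$ and $\beta$. Their rate function is
$$\mathcal G(\boldsymbol\alpha)=\min_{j\ne1}\inf_{\theta>0}\{\alpha_1D(\theta\|\beta_1)+\alpha_jD(\theta\|\beta_j)\},$$
and $\mathcal G^*$ is its maximum over the simplex.

**Remark 1.** The exponent $\mathcal G(\boldsymbol\alpha)$ is correct when alternative $i$ contributes exactly $\lfloor\alpha_im\rfloor$ exceedances, by the large deviations of Hill's estimator. With the deterministic thresholds in Assumption 2 of Ahn and Kim, it can be too large. Take two Pareto laws with $\beta_2=16\beta_1$ and equal allocation. With probability $e^{-(1/2+o(1))m}$, alternative 1 has exactly one exceedance. Its estimate then exceeds $2\beta_2$ with conditional probability $e^{-32}$, while the other estimate tends to $\beta_2$ in probability. The exponent is therefore at most $1/2$, whereas $\mathcal G=\log(17/8)>1/2$. We compare our results with the full value $\mathcal G^*$.

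The reason to choose a small $p$ is that the rest of the distribution may misrepresent the tail. The next definition makes this protection precise.

**Definition 1.** A sequence of instances $(F^T)$ is *$p$-regular* if
$$|V_{i,T}(s+t)-V_{i,T}(s)-\theta_{i,T}\,t|\le\xi_T(1+t)\qquad\text{for all }i\text{ and }t\ge0,\tag{2}$$
where $\xi_T\to0$, the $\theta_{i,T}$ stay in a compact subset of $(0,\infty)$, and the gap $g_T$ between the two smallest of them is bounded away from zero. The optimal alternative is the one with the smallest $\theta_{i,T}$. A policy is *$p$-reliable* if $\mathrm{PFS}(F^T)\to0$ along every $p$-regular sequence.

Condition (2) places no restriction below the $(1-p)$-quantiles. For continuous laws, the ratio estimator of Ahn and Kim with these quantiles as thresholds is within $\xi_T(1+\bar W)$ of $\theta_{i,T}\bar W$. Here $\bar W$ averages one standard exponential per exceedance. Their static rules with all $\alpha_i>0$ therefore meet the requirement, by the law of large numbers.

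## 4. NCV Policy

### 4.1. Nomination, Challenge and Verification

Choose $\eta=\eta_T$ with
$$\eta\to0,\qquad\eta\sqrt s\to\infty,\qquad\eta^3m\to\infty,$$
for example $\eta=\min(s,m)^{-1/4}$. For a batch of $n$ log-losses $X_{(1)}\ge\dots\ge X_{(n)}$, define its threshold $A$ and Hill estimate $H$ by
$$r=\lfloor(1-\eta)np\rfloor,\qquad A=X_{(r+1)},\qquad H=\frac1r\sum_{j\le r}(X_{(j)}-A).$$

The two statistics have different strengths. At a fixed instance, $A/s$ very rarely misses the tail index by much, but it ignores the law beyond the threshold. The estimate $H$ is noisier, but it is consistent under (2). Our policy lets the first nominate a winner and the second propose a challenger. It then tests a single alternative.

**Algorithm 1 (Nominate–Challenge–Verify, NCV).**

1. Draw $n_1=\lfloor\eta T/k\rfloor$ samples from each alternative. Compute $A_i$, $H_i$ and the pilot estimate $\tilde\beta_i=A_i/s$. Replace a nonpositive pilot by 1.
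2. Let $I=\arg\min_i\tilde\beta_i$ and $J=\arg\min_iH_i$, breaking ties arbitrarily. If $I=J$, return it.
3. Find $x\in[\tilde\beta_I,\tilde\beta_J]$ with $D(x\|\tilde\beta_I)=D(x\|\tilde\beta_J)$.
4. If $(H_I+H_J)/2\ge x$, draw the remaining $n_2=T-kn_1$ samples from $I$ and compute their Hill estimate $H'$. Return $J$ if $H'>x$, and $I$ otherwise.
5. If $(H_I+H_J)/2<x$, draw these samples from $J$ instead. Return $J$ if $H'<x$, and $I$ otherwise.

The decisions depend on at most $(1-\eta)m+k+1$ upper order statistics, which is eventually fewer than $m$.

### 4.2. The Optimal Exponent

In this subsection, Assumption 1 holds and $\beta_1<\beta_2$. Let $\theta^*\in(\beta_1,\beta_2)$ solve $D(\theta^*\|\beta_1)=D(\theta^*\|\beta_2)$. The common value is the Chernoff information
$$\mathcal C=\phi\!\left(\frac{\log(\beta_2/\beta_1)}{\beta_2/\beta_1-1}\right).$$

**Theorem 1.** *(a) The NCV policy satisfies*
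$$\lim_{T\to\infty}\frac1m\log\mathrm{PFS}(F)=-\mathcal C.$$
*(b) The policy is $p$-reliable. For every $p$-regular sequence there is $c>0$ such that $\mathrm{PFS}(F^T)\le\exp(-c\eta^3m)$ for large $T$.*

**Theorem 2.** *For every $\varepsilon>0$ there is a $p$-regular sequence $(Q^T)$, agreeing with $F$ below the $(1-p)$-quantiles, such that every policy satisfies*
$$\mathrm{PFS}(F)\ge\bigl(1-\mathrm{PFS}(Q^T)-o(1)\bigr)\exp\{-(1+\varepsilon)m\,\mathcal C\}.$$
*The $o(1)$ term does not depend on the policy.*

Thus one policy is optimal among $p$-reliable policies at all fixed instances simultaneously. A policy with a larger exponent at even one instance has $\mathrm{PFS}(Q^T)\to1$ for small $\varepsilon$. The next result measures the gain over the static oracle.

**Proposition 1.** *We have*
$$1+\sum_{j=3}^k\frac{\mathcal C}{D(\beta_1\|\beta_j)}\ \le\ \frac{\mathcal C}{\mathcal G^*}\ \le\ k-1.$$
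*The ratio tends to $k-1$ when $\beta_2=\dots=\beta_k$ and $\beta_2/\beta_1\to\infty$.*

Three other features of Theorem 1 are also necessary.

**Proposition 2.**

*(a) A $p$-reliable policy with static allocation $\boldsymbol\alpha$ has $\limsup-m^{-1}\log\mathrm{PFS}(F)\le\mathcal G(\boldsymbol\alpha)$, whatever its selection rule.*

*(b) If $k\ge3$ and a $p$-reliable policy attains $\mathcal C$ at $F$, then $\log\mathrm{PFS}(F^T)=o(m)$ along some $p$-regular sequence.*

*(c) Suppose that a policy's PFS tends to zero at every fixed instance that satisfies Assumption 1 and has a unique smallest index. Then $\log\mathrm{PFS}(F)=o(T)$ at each such instance.*

By (a), the gain requires adaptive sampling. The exponent $\mathcal C$ is pointwise in $F$, as in Ahn and Kim, and by (b), attaining it rules out speed $m$ on some regular sequences. Theorem 1(b) reaches any prescribed speed $o(m)$ if $\eta$ decreases slowly enough. Similarly, (c) rules out linear speed, while Theorem 1(a) reaches every sublinear speed.

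## 5. Extensions and Algorithmic Improvements

Both extensions use a scale-invariant pilot that needs one more order statistic per alternative. Let $r_1$ be the first-stage value of $r$, and let $\tilde r=\lceil(r_1+1)e^{\sqrt s}\rceil$. With $B_i$ the $\tilde r$-th largest first-stage log-loss of alternative $i$, set
$$\tilde\beta_i=\frac{A_i-B_i}{\Delta},\qquad\Delta=\log\frac{\tilde r}{r_1+1}\sim\sqrt s.\tag{3}$$
A zero value is again replaced by 1.

### 5.1. Finite Rarity Levels and Tie Cases

We now target $b_\nu$ itself, with $\nu=\nu_T$. Define a scale $\ell$ and a score function $\Psi$ on $Z\times(0,\infty)$ as follows.

| Risk measure | $\ell$ | $\Psi(z,\theta)$ | $Z$ |
|---|---|---|---|
| $\mathrm{VaR}_{1-1/\nu}(L_i)$ | $\log(\nu p)$ | $z+\theta$ | $\mathbb R$ |
| $\mathsf P(L_i>\nu)$ | $\log\nu$ | $\theta/(1-z)$ | $(-\infty,1)$ |

We assume
$$s/\ell\to\kappa\in(0,\infty),\qquad\kappa\beta_k\in Z,\qquad\eta^3m/s^2\to\infty.\tag{4}$$
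For $m=T^\delta$ and $\nu=T^c$, this means $c>1-\delta$ for VaR and $c>(1-\delta)\beta_k$ for tail probabilities.

Put $z_i=V_{i,T}(s)/\ell$ and $\psi_i=\Psi(z_i,\theta_{i,T})$, and let $g_T$ now be the gap between the two smallest scores $\psi_i$. A sequence is *$(p,\nu)$-regular* if (2) holds, the pairs $(z_i,\theta_{i,T})$ eventually stay in a compact subset of $Z\times(0,\infty)$, and
$$\xi_T=o(g_T),\qquad\liminf s\,g_T>0.$$
The smallest score then identifies $b_\nu$ for large $T$ (Appendix B). Reliability is defined as before, using these sequences.

**Algorithm 2 (Extended NCV).** Use the pilot (3). Put $\hat z_i=A_i/\ell$, replaced by 0 if it lies outside $Z$, and write $\Psi_i=\Psi(\hat z_i,\cdot)$. Change Algorithm 1 in three places.

- In step 2, take $I=\arg\min_i\Psi_i(\tilde\beta_i)$ and $J=\arg\min_i\Psi_i(H_i)$.
- In step 3, find $u\ge\tilde\beta_I$ and $v\le\tilde\beta_J$ with $D(u\|\tilde\beta_I)=D(v\|\tilde\beta_J)$ and $\Psi_I(u)=\Psi_J(v)$. Set $x=\Psi_I(u)$.
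- In steps 4 and 5, replace each Hill estimate of an alternative $i$ by its image under $\Psi_i$.

For ties we need a second-order condition.

**Assumption 2.** We have $\mathsf P(L_i>x)=C_ix^{-1/\beta_i}(1+o(1/\log x))$ with $C_i>0$. The pairs $(\beta_i,C_i)$, labelled in lexicographic order, have a unique minimum.

This is implied by the hypotheses of Theorem 5 of Ahn and Kim (Lemma 2).

**Theorem 3.** *Suppose that Assumption 1 and (4) hold, and define $\mathcal I$ in either of two cases.*

*(a) If $\beta_1<\beta_2$, let*
$$\mathcal I=\inf\bigl\{\max\{D(u\|\beta_1),D(v\|\beta_2)\}:\Psi(\kappa\beta_1,u)\ge\Psi(\kappa\beta_2,v)\bigr\}.$$
*This value is strictly larger than $\mathcal C$.*

*(b) If $\beta_1=\beta_2$ and Assumption 2 holds, let*
$$\mathcal I=\frac{\log^2(C_2/C_1)}{8d^2},$$
*where $d=\ell$ for VaR and $d=\ell/\beta_1-s$ for tail probabilities.*

*In both cases, Algorithm 2 is $(p,\nu)$-reliable and $-\log\mathrm{PFS}(F)\sim m\mathcal I$. Moreover, Theorem 2 holds with $\mathcal I$ in place of $\mathcal C$ and a $(p,\nu)$-regular sequence $(Q^T)$.*

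For comparison, Theorem 6 of Ahn and Kim guarantees the exponent $\mathcal G(\boldsymbol\alpha)$, which is smaller than $\mathcal I$ in case (a) and zero in case (b). For ties under VaR, the proof of their Theorem 5 gives speed at least $T^\delta/\log^2T$, without a constant or a converse.

### 5.2. Lighter Tails

**Assumption 3.** There are $\lambda\in[0,1]$ and $\beta_i>0$ such that $u^\lambda\{V_i(u+t)-V_i(u)\}\to\beta_it$ as $u\to\infty$, for all $i$ and $t>0$.

The case $\lambda=0$ is Assumption 1. Lognormal laws with log-standard deviations $\sigma_i$ have $\lambda=1/2$ and $\beta_i=\sigma_i/\sqrt2$. Weibull laws have $\lambda=1$, with $1/\beta_i$ equal to the shape parameter.

Put $h_u(t)=\int_0^t(1+v/u)^{-\lambda}dv$, and define regularity by Definition 1 with (2) replaced by
$$\bigl|s^\lambda\{V_{i,T}(s+t)-V_{i,T}(s)\}-\theta_{i,T}h_s(t)\bigr|\le\xi_T(1+h_s(t)).\tag{5}$$
Since $h_s(t)\to\infty$ as $t\to\infty$, the smallest coefficient again gives the smallest extreme quantiles. Fixed instances satisfy (5) with $\theta_{i,T}=\beta_i$, by Lemma 2.

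**Theorem 4.** *Suppose that Assumption 3 holds with $\beta_1<\beta_2\le\dots\le\beta_k$. Algorithm 1 with the pilot (3), which does not use $\lambda$, satisfies $m^{-1}\log\mathrm{PFS}(F)\to-\mathcal C$. With regularity defined by (5), this policy is reliable and Theorem 2 remains valid.*

## 6. Conclusion

Among reliable policies, the best exponent for tail-risk selection is determined by the two best alternatives, and one adaptive sampling decision attains it. The results are asymptotic. The pilots gain only a power of $\log(1/p)$ over Hill's estimator, so the limit may be approached slowly, and we make no claim about moderate budgets. It remains open how much of $\mathcal C$ can be kept when a prescribed positive exponent is required along regular sequences.

## Appendix A. Proofs for Section 4

We prove Theorems 1 and 2 in the score notation of Section 5.1, so that the arguments also cover Algorithm 2. Section 4 is the case $\Psi(z,\theta)=z+\theta$ with $z_i=\hat z_i=0$. Inequalities are asserted for large $T$. The constant $K$ may change from line to line but does not depend on $T$ or $\varepsilon$.

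Let $\rho:\mathbb R\to(0,\infty)$ be the inverse of $x\mapsto\operatorname{sgn}(x-1)\sqrt{2\phi(x)}$. It is smooth, with
$$\phi(\rho(y))=y^2/2,\qquad\rho'>0,\qquad\rho(0)=\rho'(0)=1.$$
The map $y\mapsto\Psi(z,\theta\rho(y))-\Psi(z',\theta'\rho(-y))$ has a positive derivative and range $\mathbb R$. Let $Y(z,\theta,z',\theta')$ be its zero. On compact parameter sets, $Y$ is Lipschitz by the implicit function theorem. By the mean value theorem, it is also within positive constant factors of $\Psi(z',\theta')-\Psi(z,\theta)$. The cutoff in step 3 is
$$x=\Psi_I(\tilde\beta_I\rho(\hat y))=\Psi_J(\tilde\beta_J\rho(-\hat y)),\qquad\hat y=Y(\hat z_I,\tilde\beta_I,\hat z_J,\tilde\beta_J)\ge0.\tag{6}$$

For the fixed instance $F$, put
$$\psi_i=\Psi(z_i,\beta_i),\quad g=\min_{j\ne1}(\psi_j-\psi_1),\quad y_j=Y(z_1,\beta_1,z_j,\beta_j),\quad y_*=\min_{j\ne1}y_j.$$
We use that the pairs $(z_i,\beta_i)$ stay in a compact subset of the domain and that
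$$\liminf sg>0,\qquad\omega(s/2)=o(g),\qquad mg^2\to\infty.\tag{7}$$
In particular, $g$ is bounded and $y_*\asymp g$. In Section 4, $g=\beta_2-\beta_1$, so (7) holds. There $\beta_1\rho(y_*)=\beta_2\rho(-y_*)=\theta^*$, and hence $y_*^2/2=\mathcal C$.

We generate each batch by applying the relevant log-quantile function to independent standard exponentials. For a batch, write
$$S=E_{(r+1)},\qquad\bar E=\frac1r\sum_{j\le r}(E_{(j)}-S).$$
The second stage uses the same exponentials whichever alternative $M\in\{I,J\}$ is sampled. Its variables are $S'$ and $\bar E'$. The values of $r$ in the two stages satisfy $r_1\sim\eta m/k$ and $r_2\sim m$. In both stages, $\log(n/(r+1))=s+o(1)$.

**Proof of Theorem 1.** *Part (b).* Consider a regular sequence with scores $\psi_i$, gap $g_T$ and optimal alternative $b$. Fix a small $\varepsilon>0$. Call a batch good if
$$s\le S\le s+\varepsilon\qquad\text{and}\qquad|\bar E-1|\le\varepsilon g_T.$$
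The binomial Chernoff bound gives $\mathsf P(S<s)=\mathsf P(\mathrm{Bin}(n,p)\le r)\le e^{-\eta^2np/2}$. By Lemma 1, the other two requirements fail with probabilities at most $2e^{-r\varepsilon^2/12}$ and $2e^{-r\varepsilon^2g_T^2/4}$. Now $g_T$ is bounded and $\eta^3mg_T^2\to\infty$. Hence, for some $c>0$, all $k+1$ batches are good except with probability at most $\exp(-c\eta^3mg_T^2)$.

For a good batch from alternative $i$, (2) gives
$$|H-\theta_{i,T}\bar E|\le\xi_T(4+\bar E),\qquad|A-V_{i,T}(s)|\le K\varepsilon.$$
Thus $|H-\theta_{i,T}|\le K\varepsilon g_T$. In Section 5.1 we also have $|\hat z_i-z_i|\le K\varepsilon/\ell\le K\varepsilon g_T$. For small $\varepsilon$, every score computed from a Hill estimate is therefore within $g_T/5$ of its true value. In particular, $J=b$.

Suppose that $I\ne J$, and let $\mu=(\Psi_I(H_I)+\Psi_J(H_J))/2$. Since $\psi_I-\psi_J\ge g_T$,
$$\psi_J+\tfrac3{10}g_T\le\mu\le\psi_I-\tfrac3{10}g_T.$$
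If $\mu\ge x$, then $I$ is sampled and $\Psi_I(H')\ge\psi_I-g_T/5>\mu\ge x$. If $\mu<x$, then $J$ is sampled and $\Psi_J(H')\le\psi_J+g_T/5<\mu<x$. In both cases the policy returns $b$, whatever the values of the pilots.

*Part (a).* By part (b) and Theorem 2, it suffices to prove
$$\liminf\frac{-\log\mathrm{PFS}(F)}{my_*^2/2}\ge1.\tag{8}$$
Call an event negligible if, for every fixed $N$, its probability is eventually at most $e^{-Nmg^2}$. Fix a small $\varepsilon>0$ and let $t=\varepsilon g\sqrt s$. Then
$$\frac{r_1\min(t,t^2)}{mg^2}\sim\frac\eta k\min\Bigl(\frac{\varepsilon\sqrt s}g,\ \varepsilon^2s\Bigr)\to\infty.$$
Let $S_i$ and $\tilde S_i$ be the exponential order statistics behind $A_i$ and $B_i$. By Lemma 1(a), outside a negligible event we have, for all $i$,
$$\Bigl|S_i-\log\frac{n_1}{r_1+1}\Bigr|\le t,\qquad\Bigl|\tilde S_i-\log\frac{n_1}{\tilde r}\Bigr|\le t,\qquad|S'-s|\le\sqrt s.\tag{9}$$
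We work on this event. All these order statistics then exceed $s/2$.

By (1) and (7), $|A_i-V_i(s)|\le Kt+o(1)=o(gs)$, so $\hat z_i-z_i=o(g)$. In Section 4, this also gives $\tilde\beta_i=A_i/s=\beta_i+o(1)$, and $g$ is constant. For the pilot (3), we have $|S_i-\tilde S_i-\Delta|\le2t\le\Delta$. Thus (1) gives
$$|\tilde\beta_i-\beta_i|\le\frac{2\beta_it+\omega(s/2)(1+2\Delta)}\Delta\le K\varepsilon g.$$
Applying (1) to the second batch as well, we obtain for both algorithms
$$|\hat z_i-z_i|+|\tilde\beta_i-\beta_i|\le K\varepsilon g,\qquad|H'-\beta_M\bar E'|\le\varepsilon g(1+\bar E').\tag{10}$$

For small $\varepsilon$, (10) implies $I=1$. A false selection then requires $J\ne1$, in which case $\hat y\ge y_*-K\varepsilon g$. By (6), it further requires one of two events:

- $M=1$ and $H'>\tilde\beta_1\rho(\hat y)$;
- $M=J$ and $H'<\tilde\beta_J\rho(-\hat y)$.

By (10), these imply $\bar E'\ge\rho(y_*)-K\varepsilon g$ and $\bar E'\le\rho(-y_*)+K\varepsilon g$, respectively. Recall that $g\asymp y_*$ and that $\rho'$ is bounded away from zero on compact sets. In either case, therefore, $\bar E'\notin(\rho(-y),\rho(y))$ for $y=(1-K\varepsilon)y_*$. By Lemma 1(b), this has probability at most $2e^{-r_2y^2/2}$. Letting $T\to\infty$ and then $\varepsilon\to0$ proves (8). ∎

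**Proof of Theorem 2.** For $\boldsymbol\vartheta\in(0,\infty)^k$, put $a_i=\vartheta_i/\beta_i$. Let $F[\boldsymbol\vartheta]$ be the instance whose $i$th log-quantile function is
$$u\mapsto\begin{cases}V_i(u),&u\le s,\\ V_i(s+a_i(u-s)),&u>s.\end{cases}\tag{11}$$
It satisfies Assumption 1 with indices $\boldsymbol\vartheta$. By (1), it satisfies (2) with $\theta_{i,T}=\vartheta_i$ and $\xi_T=\omega(s)\max(1,a_1,\dots,a_k)$. Its values $z_i$ are those of $F$.

Let $\varepsilon\in(0,1)$, choose $j$ with $y_j=y_*$, and put $y=(1+\varepsilon)y_*$. Define $Q^T$ by (11) with $a_1=\rho(y)$, $a_j=\rho(-y)$ and all other $a_i=1$. Let
$$x_*=\Psi(z_1,\beta_1\rho(y_*))=\Psi(z_j,\beta_j\rho(-y_*)).$$
Under $Q^T$, the score of $j$ is at most $x_*-\varepsilon y_*/K$, and the score of 1 is at least $x_*$. Every other alternative has score
$$\psi_i\ge\Psi(z_i,\beta_i\rho(-y_i))=\Psi(z_1,\beta_1\rho(y_i))\ge x_*.$$
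By (7), $(Q^T)$ is therefore regular, with optimal alternative $j$.

Under both instances, a log-loss of alternative $i$ can be written as $V_i(U)$. Under $F$, $U$ is standard exponential. Under $Q^T$, its law is the same except that, given $U>s$, the excess $U-s$ equals $a_iW$ with $W$ standard exponential. The log-likelihood ratio of $U$ is zero when $U\le s$. On the remaining event, which has probability $p$, it equals
$$(a_i-1)W-\log a_i.\tag{12}$$
This variable has mean $\phi(a_i)\le y^2/2$ and second moment $(a_i-1)^2+\phi(a_i)^2\le Ky^2$.

Let $\Lambda$ be the sum of these log-likelihood ratios over the samples taken by a policy. Under $Q^T$, the conditional means of its increments sum to at most $my^2/2$. The remaining martingale has variance at most $Kmy^2$. With $\Gamma=(1+\varepsilon)my^2/2$, Chebyshev's inequality gives
$$Q^T(\Lambda>\Gamma)\le\frac K{\varepsilon^2my^2}\to0.$$
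Consequently,
$$\mathrm{PFS}(F)\ge\mathsf E_{Q^T}\bigl[e^{-\Lambda}\mathbf 1\{\hat b=j,\ \Lambda\le\Gamma\}\bigr]\ge e^{-\Gamma}\bigl(1-\mathrm{PFS}(Q^T)-o(1)\bigr).$$
Since $\Gamma=(1+\varepsilon)^3my_*^2/2$, the claim follows on renaming $\varepsilon$. ∎

**Proof of Proposition 1.** Taking $\theta=\theta^*$ for $j=2$ gives $\mathcal G(\boldsymbol\alpha)/\mathcal C\le\alpha_1+\alpha_2$. Taking $\theta=\beta_1$ gives $\mathcal G(\boldsymbol\alpha)/D(\beta_1\|\beta_j)\le\alpha_j$ for $j\ge3$. Summing proves the first inequality.

For the second, choose $a\in(0,1)$ with $a/\beta_1+(1-a)/\beta_2=1/\theta^*$. We have
$$\inf_\theta\{aD(\theta\|\beta_1)+(1-a)D(\theta\|\beta)\}=\log\Bigl(\frac a{\beta_1}+\frac{1-a}\beta\Bigr)+a\log\beta_1+(1-a)\log\beta.$$
This increases in $\beta\ge\beta_1$. At $\beta=\beta_2$ the minimizer is $\theta^*$, so the value is $\mathcal C$. The allocation $\alpha_1=a$, $\alpha_j=(1-a)/(k-1)$ therefore has $\mathcal G\ge\mathcal C/(k-1)$.

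Finally, both $\mathcal C$ and $D(\beta_1\|\beta_2)$ are asymptotic to $\log(\beta_2/\beta_1)$ as $\beta_2/\beta_1\to\infty$. This gives the last claim. ∎

**Proof of Proposition 2.** Let $N_i$ count the samples from alternative $i$. Lemma 1 of Kaufmann, Cappé and Garivier (2016) implies that, for mutually absolutely continuous models $Q,P$ and any event $\mathcal A$ determined by the run,
$$\sum_i\mathsf E_Q[N_i]\,\mathrm{KL}(Q_i\|P_i)\ge Q(\mathcal A)\log\frac1{P(\mathcal A)}-\log2.$$
We apply this to the variables $U$ of the proof of Theorem 2. Suppose that $\boldsymbol\vartheta$ and $\boldsymbol\vartheta'$ have different unique minimizers and that $\mathrm{PFS}(F[\boldsymbol\vartheta])\to0$. Take $\mathcal A$ to be correct selection under $F[\boldsymbol\vartheta]$, and write $w_i=\mathsf E_{F[\boldsymbol\vartheta]}[N_i]/T$. Then
$$-\frac1m\log\mathrm{PFS}(F[\boldsymbol\vartheta'])\le\sum_iw_iD(\vartheta_i\|\vartheta_i')+o(1).\tag{13}$$
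Note that $F[\boldsymbol\beta]=F$.

(a) Take $\boldsymbol\vartheta'=\boldsymbol\beta$. Minimizing over vectors $\boldsymbol\vartheta$ with distinct coordinates and $\min_{j\ne1}\vartheta_j<\vartheta_1$ gives the bound $\mathcal G(\boldsymbol\alpha)$, by continuity.

(b) Let $\boldsymbol\vartheta=(\theta^*,\theta^*-\varepsilon,\beta_3,\dots,\beta_k)$. With $\boldsymbol\vartheta'=\boldsymbol\beta$, (13) gives $\mathcal C\le(1-w_3)(\mathcal C+K\varepsilon)+o(1)$. Hence $\limsup w_3\le K\varepsilon$. Now take $\boldsymbol\vartheta'=(\theta^*,\theta^*,\theta^*/2,\beta_4,\dots,\beta_k)$, which defines a $p$-regular sequence independent of $\varepsilon$. The right side of (13) is at most $K\varepsilon+o(1)$, and $\varepsilon$ is arbitrary.

(c) Keep $p$ fixed in (11), and obtain $\boldsymbol\vartheta$ from $\boldsymbol\beta$ by setting $\vartheta_2=\beta_1/2$. Then $F[\boldsymbol\vartheta]$ is a fixed instance, so (13) applies. It gives $\limsup-T^{-1}\log\mathrm{PFS}(F)\le pD(\beta_1/2\|\beta_2)$. Let $p\to0$. ∎

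## Appendix B. Proofs for Section 5

**Proof of Theorem 3.** We first check that the smallest score identifies $b_\nu$ along a $(p,\nu)$-regular sequence. We may assume $\xi_T>0$. For VaR, (2) with $t=\ell$ gives
$$\ell^{-1}\log\mathrm{VaR}_{1-1/\nu}(L_i)=\psi_i+O(\xi_T).$$
For tail probabilities, (2) shows that $V_{i,T}(s+t)$ crosses $\ell$ between the points $t=(1\pm K\xi_T)\ell/\psi_i$. Hence
$$\frac{\ell}{\log\{p/\mathsf P(L_i>\nu)\}}=\psi_i+O(\xi_T).$$
Both left sides increase with the risk, and $\xi_T=o(g_T)$, so the claim holds.

Reliability now follows from the proof of Theorem 1(b), since (4) gives $\eta^3mg_T^2\to\infty$. For the fixed instance, $z_i\to\kappa\beta_i\in Z$. By Appendix A, it remains to verify (7) and $y_*^2/2\sim\mathcal I$.

(a) Here $g$ has a positive limit, so (7) holds. The score increases strictly in both arguments, so
$$y_*\to y_\infty:=Y(\kappa\beta_1,\beta_1,\kappa\beta_2,\beta_2).$$
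The pair $(u,v)=(\beta_1\rho(y_\infty),\beta_2\rho(-y_\infty))$ is feasible in the definition of $\mathcal I$. A pair with a smaller objective has a smaller $u$ and a larger $v$, so it is infeasible. Thus $\mathcal I=y_\infty^2/2$. Since $\kappa\beta_1<\kappa\beta_2$, the optimal pair has $u>v$. Hence $u>\theta^*$ or $v<\theta^*$, and $\mathcal I>\mathcal C$.

(b) By Lemma 2, we may take $\omega(u)=o(1/u)$. For $j\ne1$ with $\beta_j=\beta_1$, the same lemma gives $z_j-z_1\sim\beta_1\log(C_j/C_1)/\ell$. So $g\asymp1/s$, and (7) holds. For such $j$, linearizing the equation for $y_j$ gives
$$2\beta_1y_j\,\partial_\theta\Psi\sim(z_j-z_1)\,\partial_z\Psi,$$
with derivatives evaluated at $(\kappa\beta_1,\beta_1)$. The ratio $\partial_z\Psi/\partial_\theta\Psi$ is 1 for VaR and $\beta_1/(1-\kappa\beta_1)$ for tail probabilities. In both cases, $y_j\sim\log(C_j/C_1)/(2d)$. The other $y_j$ are bounded away from zero, so $y_*^2/2\sim\mathcal I$. ∎

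**Proof of Theorem 4.** Multiplying all pilots and Hill estimates by $s^\lambda$ changes no decision, so we analyze the rescaled statistics. Fix $N>0$, and let $\bar E_N$ be the mean of $\min(E_{(j)}-S,N)$ over $j\le r$. Uniformly in $u\ge s/2$ and $t\ge0$,
$$(1-o(1))\min(t,N)\le h_u(t)\le t.$$
By Lemma 2(a), a batch from alternative $i$ with $|S-s|\le\sqrt s$ therefore satisfies
$$(\beta_i-o(1))\bar E_N-o(1)\le s^\lambda H\le(\beta_i+o(1))\bar E+o(1),\tag{14}$$
with deterministic $o(1)$ terms.

*Upper bound on the PFS.* The event (9) involves only the exponentials, so its complement is still negligible. On it, $\tilde S_i=s+O(\sqrt s)$ and $h_{\tilde S_i}(S_i-\tilde S_i)\sim S_i-\tilde S_i$. Lemma 2(a) then gives $|s^\lambda\tilde\beta_i-\beta_i|\le K\varepsilon$, so $I=1$ and $\hat y\ge y_*-K\varepsilon$ whenever $J\ne1$. By (6) and (14), a false selection requires
$$\bar E'\ge\rho(y_*)-K\varepsilon\qquad\text{or}\qquad\bar E'_N\le w:=\rho(-y_*)+K\varepsilon<1.$$
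Lemma 1(b) bounds the first event. For the second, use Chernoff's bound with $a=1/w-1$. Since $\mathsf Ee^{-a\min(W,N)}\le w+e^{-N}$, its probability is at most $\{e^{1-w}(w+e^{-N})\}^{r_2}$. Let $T\to\infty$, then $N\to\infty$, then $\varepsilon\to0$. Both exponents tend to $y_*^2/2=\mathcal C$.

*Reliability.* Under (5), each batch has $t_0:=S-s\in[0,1]$ with probability tending to one. On this event,
$$(1-o(1))\min(t,N)\le h_s(t_0+t)-h_s(t_0)\le t,$$
so (14) holds with $\theta_{i,T}$ in place of $\beta_i$. The law of large numbers, followed by $N\to\infty$, gives $s^\lambda H-\theta_{i,T}\to0$ in probability. Thus all rescaled Hill estimates are within $g_T/5$ of their targets with probability tending to one. The midpoint argument in the proof of Theorem 1(b) then shows that the selection is correct.

*Converse.* In (11), replace $a_i(u-s)$ by $\chi_i(u-s)$, where $\chi_i(t)=h_s^{-1}(a_ih_s(t))$. By Lemma 2(a), the new sequence satisfies (5) with $\theta_{i,T}=a_i\beta_i$. It is therefore regular, with the same optimal alternative $j$ as before. The variable (12) becomes
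$$\chi_i(W)-W-\log\chi_i'(W).\tag{15}$$
We have $\chi_i(t)=sG(t/s)$, where
$$1+G(v)=\begin{cases}\{1+a_i((1+v)^{1-\lambda}-1)\}^{1/(1-\lambda)},&\lambda<1,\\(1+v)^{a_i},&\lambda=1.\end{cases}$$
Here $G'(v)=a_i\{(1+G(v))/(1+v)\}^\lambda$. Hence $G'(0)=a_i$ and $|\log G'(v)|\le K(1+\log(1+v))$. It follows that (15) tends pointwise to (12) and, for $s\ge1$, is dominated by a polynomial in $W$. Its first two moments converge to those of (12). The conditional means of the increments of $\Lambda$ now sum to at most $(1+o(1))my^2/2$, and the Chebyshev argument in the proof of Theorem 2 applies as before. ∎

## Appendix C. Technical Lemmas

**Lemma 1.** *Let $E_{(1)}\ge\dots\ge E_{(n)}$ be the order statistics of $n$ independent standard exponentials.*

*(a) For $1\le j\le n$ and $t>0$,*
$$\mathsf P(|E_{(j)}-\log(n/j)|>t)\le2e^{-j\min(t,t^2)/3}.$$

*(b) For $1\le r<n$, the excesses $E_{(j)}-E_{(r+1)}$, $j\le r$, are distributed as $r$ ordered independent standard exponentials. Their mean satisfies $\mathsf P(\bar E\ge x)\le e^{-r\phi(x)}$ for $x\ge1$, and $\mathsf P(\bar E\le x)\le e^{-r\phi(x)}$ for $0<x\le1$. Also, $\phi(1+v)\ge v^2/4$ for $|v|<1$.*

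**Proof.** (a) The number of observations above $\log(n/j)\pm t$ is binomial with mean $je^{\mp t}$. If the lower level is nonpositive, the corresponding deviation is impossible. Otherwise, Chernoff's bound gives $e^{-j(t-1+e^{-t})}$ for the upward deviation and $e^{-j(e^t-1-t)}$ for the downward one. Both expressions in parentheses are at least $\min(t,t^2)/3$.

(b) The first claim is memorylessness, and the tail bounds are Chernoff's bounds for exponential sums. Finally, $\phi(1+v)=\int_0^vu(1+u)^{-1}du\ge v^2/4$. ∎

**Lemma 2.** *(a) Under Assumption 3, there is a nonincreasing $\omega$ tending to zero such that*
$$\bigl|u^\lambda\{V_i(u+t)-V_i(u)\}-\beta_ih_u(t)\bigr|\le\omega(u)(1+h_u(t)),\qquad u\ge1,\ t\ge0.$$
*In particular, Assumption 1 implies (1).*

*(b) Under Assumption 2, $V_i(u)=\beta_i(u+\log C_i)+o(1/u)$, so (1) holds with $\omega(u)=o(1/u)$.*

*(c) The hypotheses of Theorem 5 of Ahn and Kim imply Assumption 2.*

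**Proof.** (a) By monotonicity, the convergence in Assumption 3 is uniform for $t\in[0,1]$. Split $[u,u+t]$ at the points $u+j$, where $j$ is an integer. On the piece starting at $u+j$, the increment of $V_i$ differs from the integral of $\beta_iv^{-\lambda}$ by at most $\omega(u)(u+j)^{-\lambda}$, for a suitable nonincreasing $\omega\to0$. Sum these errors and use
$$\sum_{0\le j<\lceil t\rceil}(1+j/u)^{-\lambda}\le1+h_u(t).$$
Assumption 1 is the case $\lambda=0$, because a survival function is regularly varying with index $-1/\beta$ exactly when its tail quantile function is regularly varying with index $\beta$ (de Haan and Ferreira 2006, Section 1.2).

(b) Fix $\varepsilon>0$. At $v=\beta_i(u+\log C_i)\pm\varepsilon/u$ we have $\log\mathsf P(L_i>e^v)=-u\mp\varepsilon/(\beta_iu)+o(1/u)$. So $V_i(u)$ eventually lies between these two points.

(c) Those hypotheses include $\mathsf E[\log L_i-v\mid L_i>e^v]=\beta_i+o(e^{-\tau v})$ for some $\tau>0$. With $R(v)=\int_v^\infty\mathsf P(L_i>e^w)\,dw$, this says that $-R'(v)/R(v)=1/\beta_i+O(e^{-\tau v})$. Integrating gives
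$$\mathsf P(L_i>e^v)=-R'(v)=C_ie^{-v/\beta_i}(1+O(e^{-\tau v}))$$
for some $C_i>0$. The hypotheses also exclude asymptotically equivalent tails, so the pairs $(\beta_i,C_i)$ are distinct. ∎
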